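# The Price of an Unknown Kernel in Bayesian Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian fixed-confidence pure exploration, a learner queries a random function until it can give an $\epsilon$-accurate answer with probability $1-\delta$. Under a Gaussian process (GP) prior this guarantee rests on a kernel, which in practice is unknown. We determine what that ignorance costs when the goal is to find a near-maximizer or to estimate the maximum. For isotropic kernels with a decreasing spectral density, the price is an additive $\Theta(\sigma^2\epsilon^{-2}\log^2(1/\delta))$ queries, in every dimension. Even the Bayes-optimal learner of a standard hierarchical model pays it. With a log-normal or inverse-gamma lengthscale, the optimal sample complexity has order $\log^{\max\{2,\,1+d/(2\nu)\}}(1/\delta)$ for Matérn kernels and $\log^2(1/\delta)/\log\log(1/\delta)$ for RBF kernels. Finally, we prove that no stationary Gaussian field is likely to hide a peak, whatever its spectrum. This yields one learner that is correct under all stationary GP priors obeying a weak moment bound, at an extra factor $\log\log(1/\delta)$.

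## 1 Introduction

A learner that stops on its own must find a good answer and also rule out every plausible way of being wrong. With finitely many arms, this costs a multiple of $\log(1/\delta)$ queries (Garivier and Kaufmann, 2016). On a continuous domain, a narrow peak may sit between the queried points, and only an assumption can exclude it.

Russo, Lee, Welch and Pacchiano (2026) place that assumption in a prior. They formulate Bayesian pure exploration with continuous recommendations, characterize the optimal learner by a Bellman equation, and approximate it by meta-training. Their sample complexity analysis concerns an RBF process whose random lengthscale is bounded away from zero. There they prove that estimating the maximum needs order $\epsilon^{-2}\log(1/\delta)$ queries.

Two questions remain. How many queries does the optimal learner use under a hierarchical prior? Can its guarantee survive when the kernel is wrong? The prior-shift bounds of that paper do not settle the second question, since RBF processes with different lengthscales have mutually singular laws.

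**Contributions.** First, we find the exact order in $\delta$ of the Bayes-optimal sample complexity for hierarchical Matérn and RBF priors. Second, we show that a single learner matches the known-kernel complexity of every isotropic kernel with a decreasing spectral density, up to an additive $\log^2(1/\delta)$ term that no learner can avoid. Third, we remove all shape assumptions on the spectrum through a new inequality for stationary Gaussian fields. To our knowledge, these are the first matching bounds on the cost of an unknown kernel at fixed confidence.

## 2 Problem Setting

Let $D=[0,1]^d$, and let $F$ be a continuous random function with law $\Pi$. In round $t$ the learner picks $a_t\in\mathcal A$ and observes $F(a_t)+\xi_t$. The noise is independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known. Unless stated otherwise, $\mathcal A=D$. Maxima are always over $D$.

**Risk function.** In *optimization*, the learner returns $\hat x\in D$ and has risk $\max F-F(\hat x)$. In *value estimation*, it returns $\hat v$ and has risk $|\hat v-\max F|$. Every result below holds for both tasks.

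**Optimization objective.** A learner is *correct under $\Pi$* if it stops at an almost surely finite time $\tau$ and its risk exceeds $\epsilon$ with probability at most $\delta$. Let $T_\Pi(\epsilon,\delta)$ be the infimum of $\mathbb E\tau$ over such learners. We write $T_k$ when $\Pi=\mathrm{GP}(0,k)$. Throughout,
$$L=\log(1/\delta),$$
the quantities $d,\epsilon,\sigma$ are fixed, and $\delta$ is sufficiently small.

**Kernels.** A stationary kernel has the form $k(x)=\int e^{i\omega\cdot x}S(d\omega)$. We also write $S$ for the spectral density, when there is one. Define the spectral tail and the bandwidth by
$$\bar S(r)=S(\{|\omega|>r\}),\qquad \Omega_k(v)=\inf\{r\ge0:\bar S(r)\le v\}.$$
Fix $\gamma\in(0,1]$ and set
$$\mathcal K_\delta=\Big\{k\text{ stationary}:\ k(0)\le L,\ \int|\omega|^\gamma S(d\omega)\le\delta^{-2}\Big\}.$$
Every fixed kernel with a finite $\gamma$-th spectral moment lies in $\mathcal K_\delta$ for small $\delta$.

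We call $k$ *monotone* if its spectral density is a nonincreasing function of $|\omega|$. Isotropic Matérn and RBF kernels are monotone, and so are their sums. Let $\mathcal M_\delta$ be the set of monotone kernels in $\mathcal K_\delta$.

## 3 Theoretical Results

**Hierarchical priors.** Let $k_\ell$ be the unit-variance Matérn-$\nu$ or RBF kernel with lengthscale $\ell$. Draw a lengthscale $\Lambda$, and then $F\sim\mathrm{GP}(0,k_\Lambda)$.

**Assumption 1.** $\mathbb E\Lambda^{-d}<\infty$, and $\mathbb P(\ell/2\le\Lambda\le\ell)\ge\exp(-C\ell^{-d})$ for some $C$ and all small $\ell$.

This covers log-normal laws, inverse-gamma laws, and gamma laws with shape above $d$.

**Theorem 1 (Bayes-optimal sample complexity).** *Under Assumption 1, with constants independent of $\delta$,*
$$T_\Pi(\epsilon,\delta)\asymp\begin{cases}L^{1+d/(2\nu)}&\text{for Matérn with }\nu\le d/2,\\ L^2&\text{for Matérn with }\nu>d/2,\\ L^2/\log L&\text{for RBF.}\end{cases}$$
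*If $\Lambda$ is revealed to the learner, or if instead $\Lambda$ is bounded away from zero, the complexity is $\Theta(L^{1+d/(2\nu)})$ for every Matérn kernel and $O(L\log^dL)$ for RBF.*

Thus the lengthscale can be learned at no cost in order when $\nu\le d/2$. Beyond that threshold, further smoothness no longer lowers the exponent. In the RBF model, allowing arbitrarily short lengthscales raises the exponent from 1 to 2.

**The price of an unknown kernel.** The exponent 2 is not specific to these families.

**Theorem 2 (Monotone kernels).** *Let $k$ be any monotone kernel with a finite $\gamma$-th spectral moment.*

*(a) Algorithm 1 is correct under every kernel in $\mathcal M_\delta$. For constants $c,C$ depending only on $d,\gamma$,*
$$\mathbb E_k\tau\le C\frac{\sigma^2L}{\epsilon^2}\Big(L+\Omega_k(c\epsilon^2/L)^d\Big).\tag{1}$$
*Moreover, for a constant $C'$ independent of $\delta$,*
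$$\mathbb E_k\tau\le C'\,T_k(\epsilon,\delta^{C'})+2C\frac{\sigma^2L^2}{\epsilon^2}.\tag{2}$$

*(b) Every learner that is correct under all kernels in $\mathcal M_\delta$ satisfies*
$$\mathbb E_k\tau\ge\max\Big\{T_k(\epsilon,\delta),\ \frac{\sigma^2L^2}{40\,\epsilon^2}\Big\}.$$

Replacing $\delta$ by $\delta^{C'}$ only multiplies $L$ by a constant. Up to that change, the bounds match for each kernel separately.

The square has a simple explanation. A competing kernel with $r$ effective degrees of freedom imitates a smooth function with probability roughly $e^{-r}$. It can also hide a peak in a fraction $1/r$ of the domain, and excluding that peak takes about $rL$ queries. Competitors with $r\gg L$ are too unlikely to matter, so the worst one has $r\asymp L$.

**Arbitrary stationary kernels.** General spectra include anisotropic, periodic and lacunary ones. Their variance cannot always be certified from one path. We replace it by a quantity measured on the path itself.

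**Theorem 3 (No hidden peaks).** *Let $Z$ be any continuous, centered, stationary Gaussian field on $\mathbb R^d$. For all $y\in\mathbb R^d$, all $r,\eta>0$ and all even $n\ge2$,*
$$\mathbb P\Big(|Z(y)|\ge\eta\ \text{ and }\ r^{-d}\!\int_{y+[-r,r]^d}\min\{Z^2/\eta^2,1\}\le\frac1{16n}\Big)\le8e^{-n/8}.$$

The bound does not depend on the kernel. The truncation matters because queries cannot detect very large values on very small sets.

**Theorem 4 (All stationary kernels).** *Let $\mathcal A=[-1,2]^d$. Algorithm 2 is correct under every kernel in $\mathcal K_\delta$. When run on any $f$ in the Hölder space $C^s(\mathcal A)$, with $0<s<d$, it satisfies*
$$\mathbb E_f\tau\le C_{d,\gamma,s}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\,n_f\,(L+\log n_f)\log n_f,\qquad n_f=L+\big(\|f\|_{C^s}\sqrt L/\epsilon\big)^{d/s}.$$

Gaussian Hölder norms have all moments. The expected cost is therefore $O(L^2\log L)$ for RBF and for Matérn with $\nu>d/2$, and $L^{1+d/(2\nu)+o(1)}$ for $\nu\le d/2$. Theorem 2(b) also holds on this query space, so the first rate is optimal up to the factor $\log L$.

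## 4 Kernel-Free Learners

Both learners return a polynomial $p$, and recommend a maximizer of $p$ or the value $\max p$. The recommendation has risk at most $\epsilon$ whenever $\sup_D|F-p|\le\epsilon/2$. Both use a linear operator $U_m$, defined in Lemma 1, which fits a polynomial to values at no more than $(3m)^d$ nodes. The constants $c,C_1,C_2,\dots$ depend only on $d,\gamma$ and are fixed in the proofs.

**Algorithm 1 (Test, then fit).** Set $c_0=1/(e^2\sqrt d)$, $b=8\pi\sqrt d$, $v=c\epsilon^2/L$ and $m_0=\lceil(8L)^{1/d}\rceil$. To *measure* a point is to average $\lceil\sigma^2/v\rceil$ fresh queries there.

1. For $m=m_0,2m_0,4m_0,\dots$, measure the grid $\Gamma_m=\{\frac1{4m},\frac2{4m},\dots,1\}^d$. Let $W_m$ be the mean squared residual of the least-squares fit by a polynomial of total degree at most $m$. Leave the loop if $W_m\le(8C_1+10)v$ or $m\ge\delta^{-3/\gamma}$.
2. Set $m'=\lceil2bm/c_0\rceil$. Measure the nodes of $U_{m'}$, obtaining values $Y$, and return $p=U_{m'}Y$.

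The second learner uses the finite difference
$$\Delta_uf(x)=\sum_{i=0}^d(-1)^i\binom di f(x+iu).$$

**Algorithm 2 (Fit, then audit).** Set $\eta=2^{-d-3}\epsilon$ and $n_0=2\lceil C_3L\rceil$. Let $J$ be the least integer with $4^J\ge C_4n_0$, and put $\theta=2^{-J}\eta$. For $n=n_0,2n_0,4n_0,\dots$:

1. *Fit.* With $m=\lceil n^{1/d}\rceil$, average $\lceil C_5\sigma^2\theta^{-2}\log n\rceil$ queries at each node of $U_m$ on $\mathcal A$. Let $p=U_mY$.
2. *Check.* Require $|\Delta_up(x)|\le2^d\theta$ for all $x\in[-\frac12,\frac32]^d$ and $u\in[0,n^{-1/d}]^d$.
3. *Audit.* Let $N=\lceil C_6n(L+\log n)\rceil$. For each $j=0,\dots,J$, probe $\lceil4^{-j}N\rceil$ independent uniform points of $\mathcal A$ at threshold $t_j=2^{-j}\eta$. The audit fails if a point is flagged, or if it needs more than $C_7(1+\sigma^2/\epsilon^2)N(J+1)$ queries.
4. Return $p$ if both the check and the audit succeed.

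A *probe* of $x$ at threshold $t$ has rounds $i=1,\dots,\lceil\log_2N\rceil$. Round $i$ averages $i\lceil100\sigma^2/t^2\rceil$ fresh queries at $x$. If the average is within $3t/4$ of $p(x)$, the probe clears $x$ and ends. A point that is never cleared is *flagged*.

## 5 Discussion, Related Work and Conclusions

Frequentist pure exploration has complexity proportional to $\log(1/\delta)$ for finitely many arms (Garivier and Kaufmann, 2016), for infinitely many answers (Poiani et al., 2025), and for optimization with a known Lipschitz bound (Zhao, 2026). The Bayesian problem with finitely many arms is studied by Jang et al. (2024), Huang et al. (2026), and Russo and Pacchiano (2026). The last paper finds a $\log^2(1/\delta)$ rate for one critical shape of the prior. That rate comes from near ties between arms, which cost nothing extra under our risks.

For GP optimization, Wilson (2024) and Wang et al. (2026) give $(\epsilon,\delta)$ stopping rules under a specified model. Tavory and Cohen (2026) certify near-optimality when a declared family of envelopes contains a valid member. Berkenkamp et al. (2019) bound regret with unknown hyperparameters, which does not require the learner to know when it is done.

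In nonparametric statistics, honest confidence bands cannot adapt to unknown smoothness (Low, 1997), but they can under self-similarity (Giné and Nickl, 2010). Here stationarity and Gaussianity supply the missing regularity. For periodic fields, an untruncated version of Theorem 3 follows from independent Fourier phases, in the tradition of Salem and Zygmund (1954). That independence is unavailable for a general field on a bounded window.

**Conclusions.** A Bayesian $(\epsilon,\delta)$ guarantee for GP optimization does not require knowing the kernel. The extra cost is about $\log^2(1/\delta)$ queries, and placing a standard hyperprior on the lengthscale does not lower this exponent.

## A Limitations

*Regime.* The results concern $\delta\to0$ at fixed accuracy and dimension. Only the additive term in Theorem 2 is shown to be sharp in $\epsilon$ and $\sigma$. The constants grow quickly with $d$, and we report no experiments.

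*General spectra.* Theorem 4 queries slightly outside $D$. We do not know whether this margin, or the extra factor $\log L$, is necessary.

*Model.* The guarantees require a stationary Gaussian prior, or a mixture of such priors, and Gaussian noise of known variance.

## B Appendix: Theoretical Results

**Roadmap and novelty guide.**

- **§B.1** collects classical tools.
- **§B.2** proves the upper bounds of Theorems 1 and 2. Its main observation is that a monotone spectral tail looks like white noise on a grid, so it can be certified.
- **§B.3–B.4** prove the lower bounds. The change of measure follows Kaufmann et al. (2016). The prior-mass estimates resemble those of van der Vaart and van Zanten (2011), and the determinant bound uses a low-rank-plus-residual argument as in Janz et al. (2026). The choice of competing kernels is new.
- **§B.5** proves Theorem 3, the main new probabilistic ingredient.
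- **§B.6** proves Theorem 4. It borrows multiscale sampling and self-correction from property testing (Blum et al., 1993).

Unnumbered constants may change from line to line and never depend on $\delta$.

### B.1 Tools

**(F1) Gaussian suprema** (Dudley and Borell–TIS; Adler and Taylor, 2007). Let $Z$ be a continuous centered Gaussian process on a subset of a fixed Euclidean cube. Suppose its variance is at most $v$ and $\mathbb E(Z(x)-Z(x'))^2\le B|x-x'|^\gamma$. For $t\ge1$,
$$\mathbb P\Big(\sup|Z|>C\sqrt{v\,(t+\log(2+B/v))}\Big)\le e^{-t}.$$
For $k\in\mathcal K_\delta$, the field $F$ satisfies the increment bound with $B=4\delta^{-2}$.

**(F2) Gaussian divergences.** A real function $h(x)=\int e^{i\omega\cdot x}\phi(\omega)d\omega$ has Cameron–Martin norm $\|h\|_k^2\le\int|\phi|^2/S$. Shifting $\mathrm{GP}(0,k)$ by $h$ costs $\frac12\|h\|_k^2$ in KL divergence. Now let $Z$ be centered Gaussian, with the posterior covariance after observing points with Gram matrix $K$ and noise variance $v$. Then
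$$\mathrm{KL}\big(\mathrm{Law}(Z+h)\,\|\,\mathrm{GP}(0,k)\big)\le\tfrac12\log\det(I+K/v)+\tfrac12\|h\|_k^2.$$

**(F3) Approximation.** On a cube, $f\in C^s$ is within $C\|f\|_{C^s}m^{-s}$ of a polynomial of degree at most $m$ in each coordinate (Jackson's theorem). For $s<d$, we have $|\Delta_uf|\le C\|f\|_{C^s}|u|^s$.

**(F4) The two families.** Matérn kernels have $S_\ell(\omega)\asymp\ell^d(1+\ell|\omega|)^{-2\nu-d}$, and their paths are locally $C^s$ for every $s<\nu$ (van der Vaart and van Zanten, 2011). For RBF kernels, $S_\ell$ is the $\mathcal N(0,\ell^{-2}I)$ density and the paths are smooth.

**Lemma 1 (de la Vallée Poussin fit).** *On any cube there are at most $(3m)^d$ nodes $x_l$, and polynomials $w_l$ of coordinate degree below $2m$, such that $\sum_l|w_l|\le3^d$ and $U_mf=\sum_lf(x_l)w_l$ reproduces all polynomials of coordinate degree at most $m$.*

*Proof.* In one dimension, rescale to $[-1,1]$ and put $x=\cos\vartheta$. Let $K_m(\vartheta)=\sum_{|j|<m}(1-|j|/m)e^{ij\vartheta}\ge0$ be the Fejér kernel. With $\vartheta_l=2\pi l/(3m)$, set
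$$U_mf(\cos\vartheta)=\frac1{3m}\sum_{l=0}^{3m-1}f(\cos\vartheta_l)\,(2K_{2m}-K_m)(\vartheta-\vartheta_l).$$
This is even in $\vartheta$, hence a polynomial in $x$. The quadrature is exact below degree $3m$. The Fourier coefficients of $2K_{2m}-K_m$ equal one up to order $m$, which gives reproduction. Each Fejér kernel has discrete mean one, which gives the bound 3. Take tensor products. ∎

**Lemma 2 (Fitting a stationary field).** *Let $F^{\rm hi}$ be the part of $F$ with frequencies $|\omega|>c_0m$. Let $Y$ be the values of $F$ at the nodes of $U_m$ on $D$, plus independent Gaussian noise of variance at most $v$.*

*(a) There is a random polynomial $P$ of total degree at most $m$ with $\mathbb E(F-F^{\rm hi}-P)^2\le k(0)e^{-2m}$ and $\mathbb E(F-P)^2\le\bar S(c_0m)+k(0)e^{-2m}$ on $D$.*

*(b) $\mathbb E(F-U_mY)^2\le C\big(\bar S(c_0m)+k(0)e^{-2m}+v\big)$ on $D$.*

*(c) Suppose $k\in\mathcal K_\delta$, $\delta\le v\le1$, $\log m=O(L)$, and the bound in (b) is $O(v)$. Then $\sup_D|F-U_mY|\le C\sqrt{vL}$ with probability at least $1-\delta^2$.*

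*Proof.* For $|\omega|\le c_0m$ and $x\in D$, we have $|\omega\cdot x|\le m/e^2$. The degree-$m$ Taylor polynomial of $e^{i\omega\cdot x}$ therefore has error at most $e^{-m}$. Substituting it in the spectral representation of $F-F^{\rm hi}$ gives (a).

Part (b) follows from Lemma 1 and the identity $F-U_mF=(I-U_m)(F-P)$.

For (c), Markov's inequality for derivatives of polynomials gives $\sum_l|w_l(x)-w_l(x')|\le Cm^2|x-x'|$. So (F1) applies to $F-U_mY$ with $\log(2+B/v)=O(L)$. ∎

### B.2 Upper bounds for monotone kernels

**Lemma 3 (The tail looks like white noise).** *For monotone $k$, the covariance matrices on $\Gamma_m$ satisfy*
$$\mathrm{Cov}(F)\succeq2^{-d}\,\bar S(bm)\,I,\qquad\mathrm{Cov}(F^{\rm hi})\preceq C_1\,\bar S(c_0m/2)\,I.$$

*Proof.* Put $a=8\pi m$ and $\omega_j=\omega+aj$ for $j\in\mathbb Z^d$. Fold the spectral integral modulo $a\mathbb Z^d$ and apply Parseval's identity. The eigenvalues of $\mathrm{Cov}(F)$ then lie between the infimum and the supremum, over $\omega$, of $a^d\sum_jS(\omega_j)$. Let $Q_j$ be the cube of side $a$ centered at $\omega_j$.

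*Lower bound.* If $\zeta\in Q_j$ and $|\zeta|\ge a\sqrt d/2$, then $|\omega_j|\le2|\zeta|$. Hence
$$a^d\sum_jS(\omega_j)\ge\int_{|\zeta|\ge a\sqrt d/2}S(2\zeta)\,d\zeta=2^{-d}\bar S(bm).$$

*Upper bound.* Let $s_0$ be the value of $S$ at radius $c_0m$. The spectral density of $F^{\rm hi}$ is at most the monotone function $\tilde S=\min\{S,s_0\}$. Integrating over $c_0m/2<|\omega|\le c_0m$ shows that $a^ds_0$ and $\int\tilde S$ are both at most $C\bar S(c_0m/2)$. Only $O(1)$ indices have $|\omega_j|<a\sqrt d/2$. For the others, $|\zeta|\le2|\omega_j|$ on $Q_j$. Thus $a^d\sum_j\tilde S(\omega_j)\le Ca^ds_0+\int\tilde S(\zeta/2)\,d\zeta$, which proves the claim. ∎

**Proof of correctness and of (1).**

*Step 1: a large tail rarely passes the test.* Let $M=(4m)^d$. Then $MW_m$ is the squared norm of a projection of the measurements, of rank $r\ge M/2$. By Lemma 3, it stochastically dominates $2^{-d}\bar S(bm)\chi_r^2$. Since $\mathbb P(\chi_r^2\le xr)\le(ex)^{r/2}$,
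$$\mathbb P\big(W_m\le(8C_1+10)v\big)\le\big(C_2v/\bar S(bm)\big)^{M/4}.\tag{3}$$
We have $M\ge8L$, so this is at most $\delta^2$ whenever $\bar S(bm)>eC_2v$.

*Step 2: a small tail gives a good fit.* Let $k\in\mathcal M_\delta$, and generate in advance the measurements for every possible level. There are $O(L)$ levels. At a level with $\bar S(bm)\le eC_2v$, Lemma 2(c) bounds the error of the final fit by $C\sqrt{vL}$, except with probability $\delta^2$. Choose $c$ so that $C\sqrt{vL}\le\epsilon/2$. The last level is always of this kind, since there $\bar S(bm)\le\delta^{-2}m^{-\gamma}\le\delta$. A union bound over levels gives error probability $O(L\delta^2)\le\delta/2$.

*Step 3: cost.* This step uses only monotonicity and $k(0)\le L$. Suppose $c_0m/2\ge\Omega_k(v)$. By Lemma 3, $F^{\rm hi}$ plus the measurement noise has covariance at most $(C_1+1)vI$. Its mean square on the grid exceeds $4(C_1+1)v$ with probability at most $e^{-M/2}$. By Lemma 2(a), the mean square of $F-F^{\rm hi}-P$ exceeds $v$ with probability at most $Le^{-2m}/v\le e^{-m}$. Outside these two events, $W_m\le(8C_1+10)v$.

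So the learner goes beyond such a level with probability at most $2e^{-m}$. Leaving the loop at level $m$ costs $O(m^d\sigma^2/v)$ queries in total. Summing over levels gives (1). ∎

**Proof of the upper bounds in Theorem 1.** In the Matérn case, choose $\gamma<2\nu$. The $\gamma$-th spectral moment of $k_\ell$ is $C\ell^{-\gamma}$, so $\mathbb P(k_\Lambda\notin\mathcal M_\delta)=O(\delta^2)$. Algorithm 1 is therefore correct under $\Pi$.

*Matérn.* We have $\Omega_{k_\ell}(v)\le Cv^{-1/(2\nu)}/\ell$. Averaging (1) over $\Lambda$ gives $O(L^2+L^{1+d/(2\nu)})$.

*RBF.* Start instead from $m_0=\lceil(24L/\log L)^{1/d}\rceil$. If $\bar S(bm)>L^{-1/2}$, then (3) is at most $L^{-M/12}\le\delta^2$. Otherwise $\bar S(2bm)\le L^{-2+o(1)}\le v$, uniformly in $\ell$, because $\log\bar S(r)\sim-(\ell r)^2/2$ as $\ell r\to\infty$. Since $c_0m'\ge2bm$, Steps 2 and 3 apply as before. Here $\Omega_{k_\ell}(v)\le C\sqrt{\log L}/\ell$, so the average cost is $O(L^2/\log L)$.

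*Known lower bound on the lengthscale.* If the learner knows that $\Lambda\ge\ell$, it can skip the loop and fit with $m=\lceil\Omega_{k_\ell}(v)/c_0+2\log L\rceil$. Lemma 2(c) gives correctness at cost $O(Lm^d)$. This yields the remaining upper bounds. ∎

### B.3 Lower bounds through decoys

A *decoy* is a plausible function that looks like $F$ at each fixed point but has a higher maximum.

**Lemma 4 (Decoy lemma).** *Let a learner be correct under an arbitrary prior $\Pi$, with $\delta\le2^{-8}$. Let $(F,G)$ be a pair of continuous random functions such that:*

1. $\mathrm{KL}(\mathrm{Law}(G)\,\|\,\Pi)\le L/2$;
2. $\mathbb E[(G(x)-F(x))^2\mid F]\le\rho^2\le\epsilon^2/20$ *for all* $x\in\mathcal A$;
3. $\mathbb P(\max G>\max F+2\epsilon)\ge0.8$;
4. *the learner, run on $F$, errs with probability at most $0.05$.*

*Then the learner, run on $F$, has $\mathbb E\tau\ge\sigma^2L/(4\rho^2)$.*

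*Proof.* Assume $\mathbb E\tau<\infty$. We compare two laws of $(F,G,\text{history})$. Under $\mathbb P$, the pair is as given and the learner queries $F$. Under $\mathbb P'$, we draw $G\sim\Pi$, keep the conditional law of $F$ given $G$, and let the learner query $G$.

Under $\mathbb P$, the history is independent of $G$ given $F$. The chain rule and conditions 1–2 give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac L2+\frac1{2\sigma^2}\mathbb E\sum_{t\le\tau}(G(a_t)-F(a_t))^2\le\frac L2+\frac{\rho^2\,\mathbb E\tau}{2\sigma^2}.$$

Let $E$ be the event that the output has risk above $\epsilon$ for $G$. Then $\mathbb P'(E)\le\delta$. In optimization, condition 2 gives $G(\hat x)\le\max F+\epsilon$ with $\mathbb P$-probability at least $0.95$. In value estimation, condition 4 gives the same bound for $\hat v$. By condition 3, $\mathbb P(E)\ge3/4$ in both tasks.

Data processing now yields $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\frac34L-\log2$. Rearranging proves the claim. ∎

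**Proof of Theorem 2(b).** The bound $T_k$ holds by definition. For the other bound, put $v=9\epsilon^2/L$, $\ell=L^{-2}$ and $k_2(x)=ve^{-|x|^2/(2\ell^2)}$. The learner is correct under both $k$ and $k+k_2$. We apply Lemma 4 with $\Pi=\mathrm{GP}(0,k+k_2)$.

Draw $F\sim\mathrm{GP}(0,k)$ and, independently, $Z\sim\mathrm{GP}(0,k_2)$. Let $y$ be uniform among the points of $D$ within distance $L^{-1/2}$ of a maximizer of $F$. Set
$$G=F+Z+h_y,\qquad h_y(x)=3\epsilon\,e^{-|x-y|^2/(2\ell^2)}.$$

We have $\|h_y\|_{k_2}^2=9\epsilon^2/v=L$. Conditioning on $(F,y)$ and using convexity of KL gives condition 1. Next, $\mathbb E[h_y(x)^2\mid F]=O(\ell^dL^{d/2})=o(1/L)$, so condition 2 holds with $\rho^2=10\epsilon^2/L$. Condition 3 holds because $G(y)-\max F\to3\epsilon$ in probability. Condition 4 follows from correctness under $k$. ∎

**Proposition 1 (The cost of a fixed kernel).** *Let $k$ be monotone, with a spectral density $S$ of unbounded support. Suppose $\Pi$ is a mixture giving weight $\pi_0>0$ to centered stationary GPs whose spectral densities are at least $S$. Then $T_\Pi(\epsilon,\delta)\ge cL\,\Omega_k(A/L)^d$ for some constants $c,A>0$.*

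*Proof.* Draw $F$ from these components. Choose $K_0$ with $\mathbb P(\sup_D|F|\le K_0)\ge0.8$, and put $H=2K_0+3\epsilon$. Let $v=A/L$ and $\Omega=\Omega_k(v)$. Then $\bar S(\Omega)=v$ and $\Omega\to\infty$.

Define $\phi=\min\{S,v\Omega^{-d}\}$ and $\kappa=\int\phi$. By monotonicity, either $S\ge v\Omega^{-d}$ throughout the ball of radius $\Omega$, or $\phi=S$ outside that ball. In both cases $\kappa\ge c_dv$. The function $h(x)=(H/\kappa)\int e^{i\omega\cdot x}\phi(\omega)d\omega$ thus satisfies
$$h(0)=H,\qquad\|h\|_k^2\le H^2/(c_dv),\qquad\int h^2\le CH^2\Omega^{-d}.$$

Let $G=F+h(\cdot-y)$, with $y$ uniform on $D$. Its divergence from $\Pi$ is at most $\log(1/\pi_0)+H^2L/(2c_dA)$, which is below $L/2$ for large $A$. Conditions 2–4 of Lemma 4 hold with $\rho^2=CH^2\Omega^{-d}$. Multiply the resulting bound by $\pi_0$. ∎

**Proof of (2).** If $S$ has bounded support, then $\Omega_k^d\le L$ for small $\delta$, and (1) implies (2). Otherwise apply Proposition 1 at confidence $\delta^{C'}$, with $C'$ large enough that $A/C'\le c\epsilon^2$, and substitute in (1). This completes the proof of Theorem 2. ∎

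Proposition 1 also gives every $L^{1+d/(2\nu)}$ lower bound in Theorem 1. On a compact interval of lengthscales of positive mass, the Matérn densities dominate $c(1+|\omega|)^{-2\nu-d}$. Revealing $\Lambda$ does not affect the proof, because the decoy keeps the same lengthscale.

### B.4 Lower bounds for hierarchical priors

It remains to treat RBF, and Matérn with $\nu>d/2$. Now a short-lengthscale process must imitate the whole function and also add a peak.

*Step 1: fix a typical function.* Choose $d/2<s<s'$, with $s'<\nu$ in the Matérn case. Multiply $F$ by a smooth compactly supported cutoff equal to one on $D$, and call the result $f$. For some $K_0$, with probability at least $1/2$, we have $\|f\|_{C^{s'}}\le K_0$. The Sobolev norm $\|f\|_{H^s}$ is then bounded too.

By Markov's inequality, with probability at least $1-20\delta$ the learner's error probability on $f$ is at most $0.05$. It suffices to prove the lower bound uniformly over functions $f$ with both properties.

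*Step 2: build the decoy.* For a small constant $\alpha>0$, define $\Omega$ and $\ell_1$ as follows.

| Kernel | $\Omega^d$ | $\ell_1$ |
|---|---|---|
| Matérn | $\alpha L$ | $\Omega^{d/(2\nu)-1}$ |
| RBF | $\alpha L/\log L$ | $\sqrt{\log L}/\Omega$ |

In both cases $\ell_1\to0$ and $\ell_1^{-d}=o(L)$. Put $v=\Omega^{-d}$, $m=\lceil4\Omega/c_0\rceil$ and $H=2K_0+3\epsilon$. The constants $C$ below do not depend on $\alpha$.

Draw $\ell$ from the hyperprior conditioned on $[\ell_1/2,\ell_1]$. Set $G=h_0+Z+h_y$, where:

- $h_0$ is obtained by multiplying the Fourier transform of $f$ by $\chi(\omega/\Omega)$. Here $\chi$ is smooth and even, is supported in the unit ball, and equals one near zero. Hence $\sup|f-h_0|\le C\Omega^{-s}$.
- $Z$ is centered Gaussian, with the posterior covariance under $k_\ell$ after observing the nodes of $U_m$ with noise variance $v$.
- $h_y(x)=H\psi(\Omega(x-y))$, with $y$ uniform on $D$. Here $\psi$ is a fixed real Schwartz function with $\psi(0)=1$ and spectrum in the unit ball.

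*Step 3: the decoy looks like $f$.* For Matérn,
$$\bar S_\ell(r)\le C(\ell r)^{-2\nu}\le Cv(\Omega/r)^{2\nu}.\tag{4}$$
For RBF, $4\ell\Omega\ge2\sqrt{\log L}$, so $\bar S_\ell(4\Omega)\le L^{-2+o(1)}\le v$.

A posterior variance is at most the mean squared error of any estimator. Lemma 2(b) therefore gives $\mathrm{Var}\,Z(x)\le Cv$. Also $\mathbb Eh_y(x)^2\le C\Omega^{-d}$, and $\Omega^{-2s}\le\Omega^{-d}$. So condition 2 of Lemma 4 holds for $F\equiv f$, with $\rho^2=C\Omega^{-d}$. Condition 3 holds because $G(y)\ge K_0+3\epsilon-o(1)$ in probability.

*Step 4: the shifts are cheap.* Let $K_\ell$ be the Gram matrix of the nodes. Assumption 1, (F2) and convexity give
$$\mathrm{KL}(\mathrm{Law}(G)\|\Pi)\le C\ell_1^{-d}+\sup_{\ell,y}\Big[\tfrac12\log\det(I+K_\ell/v)+\|h_0\|_{k_\ell}^2+\|h_y\|_{k_\ell}^2\Big].\tag{5}$$
By (F2) and Plancherel's identity,
$$\|h_0\|_{k_\ell}^2\le C\sup_{|\omega|\le\Omega}\frac{(1+|\omega|)^{-2s}}{S_\ell(\omega)},\qquad\|h_y\|_{k_\ell}^2\le C\sup_{|\omega|\le\Omega}\frac{\Omega^{-d}}{S_\ell(\omega)}.$$

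For Matérn, $1/S_\ell\le C(\ell^{-d}+\Omega^{d-2\nu}|\omega|^{2\nu+d})$. The first norm is at most $C(\ell^{-d}+\Omega^{2d-2s})=o(L)$, and the second is at most $C\alpha L$.

For RBF, $1/S_\ell\le C\ell^{-d}$ when $|\omega|\le1/\ell$, and $1/S_\ell\le C\ell^{-d}\sqrt L$ when $|\omega|\le\Omega$. The first norm is at most $C\ell^{-d}(1+\ell^{2s}\sqrt L)=o(L)$, and the second is at most $C\sqrt L$.

*Step 5: shrinking the field is cheap.* Put $N=(3m)^d\asymp\Omega^d$. For RBF, Hadamard's inequality bounds the log-determinant by $N\log(1+1/v)\le C\alpha L$.

For Matérn, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_\ell$. The leading eigenspaces give the best mean-square approximation of each dimension. So Lemma 2(a) implies
$$\sum_{i>(j+1)^d}\lambda_i\le N\big(\bar S_\ell(c_0j)+e^{-2j}\big).$$
The indices $i\le2(\lceil\log L\rceil+1)^d$ contribute $O(\log^{d+1}L)$ to the log-determinant, since $\lambda_i\le N$. For larger $i$, take the largest $j$ with $(j+1)^d\le i/2$. Then $j\ge ci^{1/d}$ and $e^{-2j}\le v$. With (4), this gives $\lambda_i\le Cv(N/i)^{1+2\nu/d}$. Hence
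$$\log\det(I+K_\ell/v)\le o(L)+\sum_{i\le N}\log\big(1+C(N/i)^{1+2\nu/d}\big)\le o(L)+C\alpha L.$$

*Last step.* The right side of (5) is at most $C\alpha L+o(L)$, which is below $L/2$ for small $\alpha$. Lemma 4 gives $\mathbb E_f\tau\ge cL\Omega^d$. This has order $L^2$ for Matérn and $L^2/\log L$ for RBF, which completes the proof of Theorem 1. ∎

### B.5 Stationary fields do not hide peaks

**Lemma 5 (Most coordinates rarely dominate).** *Let $X\sim\mathcal N(0,K)$ in $\mathbb R^n$, with $n$ even. There are $n/2$ indices $j$, determined by $K$, such that*
$$\mathbb P\Big(|X_j|\ge1,\ \sum_{i\ne j}X_i^2\le\tfrac14\Big)\le2e^{-n/8}.$$

*Proof.* Let $Y$ be $X$ plus independent $\mathcal N(0,I/n)$ noise. Write $-j$ for the omission of coordinate $j$, and define
$$V_j=\mathrm{Var}(X_j\mid Y_{-j}),\qquad D_j=\det(I+nK_{-j}).$$

Reweighting the law of $X$ by $e^{-n|X_{-j}|^2/2}$ gives its conditional law given $Y_{-j}=0$. The normalizing constant is $D_j^{-1/2}$. The probability in the statement is therefore at most
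$$e^{n/8}\,D_j^{-1/2}\cdot2e^{-1/(2V_j)}.$$

By the chain rule for determinants, $D_j$ is the product over $i\ne j$ of $1+n\,\mathrm{Var}(X_i\mid Y_l:l<i,\ l\ne j)$. Further conditioning lowers variance, so $D_j\ge\prod_{i\ne j}(1+nV_i)$.

Select the $n/2$ indices with the smallest $V_j$, breaking ties by index. For each of them, $D_j\ge(1+x)^{n/2}$ with $x=nV_j$. The bound becomes
$$2\exp\Big(n\Big[\frac18-\frac14\log(1+x)-\frac1{2x}\Big]\Big).$$
If $x\le2$, then $1/(2x)\ge1/4$. If $x>2$, then $\log(1+x)>1$. In both cases the bracket is at most $-1/8$. When $V_j=0$, the probability is zero. ∎

**Proof of Theorem 3.** Rescale so that $\eta=1$, and let $E$ be the event in the theorem. Independently of $Z$, draw i.i.d. uniform points $b_1,\dots,b_n\in[0,r]^d$ and an independent uniform index $I$. Put
$$X_i=Z(y+b_i-b_I).$$
Given $(b,I)$, stationarity makes $X$ Gaussian with covariance $k(b_i-b_j)$, which does not depend on $I$.

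Let $E'$ be the event that $I$ is one of the indices selected in Lemma 5, that $|X_I|\ge1$, and that $\sum_{i\ne I}X_i^2\le1/4$. Conditioning on $(b,I)$ gives $\mathbb P(E')\le2e^{-n/8}$.

Now condition on a path $Z$ in $E$. Then $|X_I|=|Z(y)|\ge1$. For $i\ne I$, the difference $b_i-b_I$ has density at most $r^{-d}$ on $[-r,r]^d$. Therefore
$$\mathbb E\Big[\sum_{i\ne I}\min\{X_i^2,1\}\ \Big|\ Z\Big]\le\frac1{16}.$$
With probability at least $3/4$, this sum is at most $1/4$, and then no term is truncated. The index $I$ is selected with probability $1/2$. Thus $\mathbb P(E'\mid Z)\ge1/4$ on $E$, and $\mathbb P(E)\le8e^{-n/8}$. ∎

### B.6 Proof of Theorem 4

For each $u$, the field $Z_u=\Delta_uF$ is centered, stationary and Gaussian. At a given level $n$, write $R=F-p$.

*Step 1: a good event for the field.* Take the lattice of mesh $\delta^{4/\gamma}$ in the set of pairs $(y,u)\in D\times[0,n_0^{-1/d}]^d$. It has $O(\delta^{-8d/\gamma})$ points. Apply Theorem 3 at each of them, with $r=1/2$ and $n=n_0$. If $C_3$ is large, then with probability at least $1-\delta^2$ every lattice pair satisfies
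$$\int_{[-1/2,3/2]^d}\min\{Z_u^2/\eta^2,1\}\le\frac{2^{-d}}{16n_0}\quad\Longrightarrow\quad|Z_u(y)|<\eta.\tag{6}$$

Increments of $F$ over distances $O(\delta^{4/\gamma})$ have variance $O(\delta^2)$. By (F1), with probability at least $1-\delta^2$, rounding any pair $(y,u)$ down to the lattice changes $Z_u(y)$ by at most $\eta$.

*Step 2: the audit is sound.* In round $i$ of a probe at threshold $t$, the noise has magnitude at least $t/4$ with probability at most $4^{-i}$. A point with $|R(x)|>t$ is therefore flagged with probability at least $2/3$.

Let $\mu_j$ be the volume of $\{x\in\mathcal A:|R(x)|>t_j\}$. Given $F$ and $p$, the audit succeeds with probability at most
$$\exp\Big(-\tfrac23\,3^{-d}N\sum_j4^{-j}\mu_j\Big).$$
Fix a small $c_1>0$, and then take $C_6$ large. If $\sum_j4^{-j}\mu_j>c_1/n$, the last display is at most $\delta^2/n^2$. Summing over levels, with probability at least $1-\delta^2$ every successful audit has $\sum_j4^{-j}\mu_j\le c_1/n$. In that case
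$$\mu_0\le\frac{c_1}n,\qquad\int_{\mathcal A}\min\{R^2/\eta^2,1\}\le\frac{4c_1}n+3^d4^{-J}.\tag{7}$$

*Step 3: correctness.* Work on the events of Steps 1 and 2, and suppose level $n$ returns $p$. For $u\in[0,n^{-1/d}]^d$, write $Z_u=\Delta_uR+\Delta_up$. By the check and (7), the integral in (6) is at most $C(c_1/n_0+4^{-J})$. For small $c_1$ and large $C_4$, the premise of (6) holds. Hence
$$|Z_u(y)|\le2\eta\qquad\text{for all }y\in D,\ u\in[0,n^{-1/d}]^d.$$

Fix $y\in D$. The vectors $u$ with $|R(y+iu)|>\eta$ for some $1\le i\le d$ have total volume at most $d\mu_0$. This is less than $1/n$ when $c_1<1/d$. So some $u\in[0,n^{-1/d}]^d$ avoids all of them. Solving $\Delta_uR(y)=Z_u(y)-\Delta_up(y)$ for $R(y)$ gives
$$|R(y)|\le2\eta+2^d\theta+2^d\eta\le\epsilon/2.$$
The error probability is at most $3\delta^2\le\delta$.

*Step 4: cost.* Level $n$ uses at most $C(1+\sigma^2/\epsilon^2)\,n(L+\log n)\log n$ queries. This bound grows by a factor of at most 3 from one level to the next.

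Fix $f\in C^s(\mathcal A)$. Since $\theta\asymp\epsilon/\sqrt L$, every level $n\ge Cn_f$ makes $\|f\|_{C^s}n^{-s/d}$ a sufficiently small multiple of $\theta$. By (F3) and Lemma 1, for large $C_5$, we then have $\sup_{\mathcal A}|R|\le\theta/2$ with probability at least $0.95$. On this event the check succeeds, again by (F3).

On the same event, a probe survives round $i$ with probability at most $4^{-i}$. There are at most $3N$ probes, and each flags its point with probability at most $N^{-2}$. A probe at threshold $t_j$ has expected cost $O(1+4^j\sigma^2/\epsilon^2)$. The audit thus has expected cost $O((1+\sigma^2/\epsilon^2)N(J+1))$. For large $C_7$, it exceeds its budget with probability at most $0.05$.

Given $f$, each level $n\ge Cn_f$ therefore succeeds with probability at least $0.85$, independently of the others. Since $3\times0.15<1$, the expected costs form a convergent geometric series, and the stated bound follows. Paths under any kernel in $\mathcal K_\delta$ are Hölder continuous, so the learner stops almost surely. ∎
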